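\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\hA}{\widehat A}
\newcommand{\htau}{\widehat\tau}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\CG}{\mathcal C_G}
\newcommand{\up}{\breve{\mathcal S}(A)}
\newcommand{\tail}{\overline\Phi}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds on the Bias of the Maximum Likelihood Estimator of a Structured Anomaly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured anomaly is a set of observations that has an elevated mean and belongs to a known family of sets. Chitra, Ding, Lee and Raphael proved that the Maximum Likelihood Estimator (MLE) of a Gaussian anomaly has asymptotically unbiased size if the family has sub-exponentially many supersets of the anomaly and the MLE is almost always one of them. They conjectured that the number of supersets alone decides whether there is a bias. We first strengthen their theorem to a bound that needs no containment hypothesis: a family of $N=e^{o(n)}$ sets has bias at most $(8+o(1))\mu^{-2}\log(eN)$ at mean $\mu$, and the constant $8$ is optimal. We then determine, for each exponential growth rate of the number of supersets, which limiting sizes the MLE can have, up to an equality case. This disproves both directions of the conjecture and gives the exact growth rate above which overestimation is forced. Finally, we prove corrected versions of both directions for connected subgraphs, valid for every $\mu>0$. Sub-exponentially many supersets rule out overestimation. In any graph with exponentially many connected subgraphs, an anomaly of small linear size is overestimated once its vertex boundary exceeds its size by a factor $1+\eps$, and the threshold $1$ is optimal.
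\end{abstract}

\section{Introduction}

Many data analyses ask for the part of a dataset that behaves unusually, such as a region with a high disease rate \cite{Kulldorff}, a duplicated segment of a genome \cite{Jeng}, or an altered module in a protein network \cite{Ideker}. The admissible shapes form an \emph{anomaly family}, and the usual estimator scans this family for the set of highest likelihood. The \emph{size} of this Maximum Likelihood Estimator (MLE) is often the first quantity reported, so it is important to know when it is systematically wrong.

In the normal means model, much is known about detecting an anomaly by scanning \cite{ACD}. For estimation, there are guarantees for intervals \cite{Jeng} and submatrices \cite{Liu}, and general bounds for exact recovery \cite{Krishnamurthy}. Recent thresholds for almost exact recovery \cite{HouLiu} concern families of sets of one common size, for which size bias cannot occur. For connected subgraphs, scanning was observed to return sets that are much too large \cite{Nikolayeva,NetMix}, and inflated scores on pure noise have motivated calibrated scan statistics \cite{Wang}.

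The closest work, and the only general theorem on the bias that we know of, is due to Chitra, Ding, Lee and Raphael \cite{CDLR}. They count the members of the family that contain the anomaly. If this count is sub-exponential, \emph{and} the MLE contains the anomaly with probability tending to one, they show that the bias is $o(n)$. They conjecture that the containment hypothesis can be dropped for detectable anomalies, and that an exponential count always gives a positive bias. This leaves two questions. (1) What exactly does counting determine about the bias? (2) When is the MLE over connected subgraphs provably too large?

We begin with the first question.\footnote{The proofs are collected in the appendices.} Theorem~\ref{thm:sub} is a finite-sample bound that implies the theorem of \cite{CDLR}, applies without containment, and has the optimal rate and constant. Theorem~\ref{thm:range} describes the limiting sizes of the MLE that are compatible with $e^{hn+o(n)}$ supersets, for every $h$. It shows that the conjecture fails in both directions, and that its overestimation half is true precisely above an explicit critical exponent.

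We then turn to connected subgraphs, where much of the conjecture can be rescued. Theorem~\ref{thm:connsub} removes the containment hypothesis and gives a necessary and sufficient condition for unbiasedness when the supersets are sub-exponential in number. Theorem~\ref{thm:connexp} proves overestimation, for every mean, under a condition on the vertex boundary whose constant cannot be improved. It applies to sparse Erd\H{o}s--R\'enyi graphs, for which the evidence in \cite{CDLR} was experimental.

\section{Background: Structured Anomalies and the MLE}

\subsection{Problem Formulation}

Let $\cS$ be a family of nonempty subsets of $[n]$, let $A\in\cS$, and put $k=|A|$. We observe
\[
X=\mu\mathbf 1_A+Z,\qquad Z\sim N(0,I_n),
\]
which is the Anomalous Subset Distribution of \cite{CDLR,NetMix}. We write $X_S=\sum_{i\in S}X_i$, and similarly $Z_S$. The supersets of the anomaly form the family $\up=\{S\in\cS:S\supseteq A\}$. For a graph $G$ on $[n]$, the \emph{connected family} $\CG$ consists of the nonempty sets that induce connected subgraphs. The \emph{boundary} $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$.

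In asymptotic statements $\cS$ and $A$ depend on $n$, while $\mu>0$ is fixed. Unless stated otherwise, $k/n\to\alpha\in(0,1)$. A count is \emph{sub-exponential} if it is $e^{o(n)}$ and \emph{exponential} if it is $e^{\Omega(n)}$. We abbreviate ``with probability tending to one'' to w.h.p.

Let $\phi$ and $\tail$ be the standard normal density and upper tail. Put $I(p)=\phi(\tail^{-1}(p))$, with $I(0)=I(1)=0$. Let $H$ be the binary entropy in nats, and let $H^{-1}$ take values in $[0,1/2]$.

\subsection{Maximum Likelihood Estimation and Its Bias}

The MLE and the bias of its size are
\[
\hA=\argmax_{S\in\cS}\Gamma(S),\qquad \Gamma(S)=\frac{X_S}{\sqrt{|S|}},\qquad \Bias=E|\hA|-k .
\]
The maximizer is almost surely unique. The MLE is \emph{asymptotically unbiased} if $\Bias/n\to0$. We start from the following two statements.

\medskip\noindent\textbf{Theorem 1 of \cite{CDLR}.} \emph{Let $\alpha<1/2$ and $|\cS|=\Omega(n)$. If $|\up|$ is sub-exponential and $P(A\subseteq\hA)\to1$, then $\Bias/n\to0$.}

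\medskip\noindent\textbf{Conjecture 1 of \cite{CDLR}.} \emph{Let $\mu$ be large enough that the test based on $\max_S\Gamma(S)$ detects the anomaly with vanishing error probabilities. Then $\lim\Bias/n$ is positive if $|\up|$ is exponential, and zero otherwise.}

\medskip
The proof in \cite{CDLR} bounds the bias by $O\big(\sqrt{n\log|\up|}\big)+o(n)$.

\section{What the Size of the Family Determines about MLE Bias}

\subsection{Sub-exponential Counts}

Our first theorem bounds the error contributed by an arbitrary part of the family. It controls the symmetric difference, which dominates the error in size.

\begin{theorem}\label{thm:sub}
\textnormal{(a)} For all $n,k,\mu$, every subfamily $\cT\subseteq\cS$ with $N\ge1$ members, and every $\eta\in(0,1)$,
\[
E\big[\,|\hA\triangle A|\,\mathbf 1\{\hA\in\cT\}\big]\le\frac{8\log(eN)}{(1-\eta)^2\mu^2}+nNe^{-\eta\mu^2k/4}.
\]
Hence, if $k=\Theta(n)$ and $N$ is sub-exponential,
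\begin{equation}\label{eq:eight}
|\Bias|\le(8+o(1))\frac{\log(eN)}{\mu^2}+n\,P(\hA\notin\cT).
\end{equation}
\textnormal{(b)} For every sub-exponential $N\to\infty$ there is a family of $N$ sets, all containing $A$, with $\Bias=(8+o(1))\mu^{-2}\log N$.
\end{theorem}

The choice $\cT=\up$ recovers the theorem of \cite{CDLR}, with $\log N$ in place of $\sqrt{n\log N}$ and without its assumptions on $\alpha$ and $|\cS|$. The choice $\cT=\cS$ needs no hypothesis on the output of the MLE. Taking $\cT$ to be the sets of the wrong size gives the weakest sufficient condition for unbiasedness that is inherited by subfamilies and does not involve $\mu$.

\begin{cor}\label{cor:hered}
The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eps>0$, the number of $S\in\cS$ with $\big||S|-k\big|\ge\eps n$ is sub-exponential.
\item[(ii)] For every $\mu>0$, the MLE over every subfamily of $\cS$ that has $A$ as a member is asymptotically unbiased.
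\end{enumerate}
\end{cor}

\subsection{Arbitrary Exponents}

Two functions govern the general case. For $0<x<1$, define $Q(x)$ by
$\alpha\tail(Q(x)-\mu)+(1-\alpha)\tail(Q(x))=x$, and put
\[
V(p)=\frac1{\sqrt p}\int_0^pQ(x)\,dx\quad(0<p\le1),\qquad V(0)=0.
\]
For $0\le h\le(1-\alpha)\log2$, which is the range of possible exponents of $|\up|$, put
\begin{equation}\label{eq:U}
U(h)=\max\left\{\mu\sqrt\alpha,\ \frac{\mu\alpha+(1-\alpha)I(q)}{\sqrt{1-(1-\alpha)q}}\right\},
\qquad q=H^{-1}\Big(\frac h{1-\alpha}\Big).
\end{equation}
In units of $\sqrt n$, $V(p)$ is the best score of any set of size $pn$, and $U(h)$ is the score guaranteed by the presence of $e^{hn}$ supersets.

\begin{theorem}\label{thm:range}
Fix $\alpha\in(0,1)$, $\mu>0$ and $0\le h\le(1-\alpha)\log2$.
\begin{enumerate}
\item[(a)] For every family with $|\up|\ge e^{hn-o(n)}$, the distance from $|\hA|/n$ to $\{p:V(p)\ge U(h)\}$ tends to zero in probability.
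\item[(b)] For every $p$ with $V(p)>U(h)$, there is a family with $|\up|=e^{hn+o(n)}$ for which $|\hA|/n\to p$ in probability, and so $\Bias/n\to p-\alpha$.
\end{enumerate}
\end{theorem}

The key point is that one Hamming sphere has both the smallest expected maximum of the noise and the largest sets, among equal-size families of a given cardinality. This step adapts an isoperimetric argument of Barvinok and Samorodnitsky \cite{BS}. The theorem settles the conjecture.

\begin{cor}\label{cor:conj}
Let $V^*=\max_{p\le\alpha}V(p)$, and consider families with $|\up|=e^{hn+o(n)}$.
\begin{enumerate}
\item[(a)] If $U(h)>V^*$, all of them have $\liminf\Bias/n>0$.
\item[(b)] If $U(h)<V^*$, one of them has $\lim\Bias/n<0$.
\item[(c)] For $\mu\ge\mu_0(\alpha)$ and every $h$, including $h=0$, positive, zero and negative values of $\lim\Bias/n$ all occur, in families where the scan test detects every member. Thus both directions of Conjecture 1 of \cite{CDLR} are false.
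\end{enumerate}
\end{cor}

The equality $U(h)=V^*$ holds for at most one $h$. If we ask for unbiasedness at all anomalies instead of a single one, an exponential dichotomy does hold.

\begin{cor}\label{cor:iff}
Fix $\mu>0$. Suppose that, for arbitrarily small $\alpha>0$, the family has members of size $(\alpha+o(1))n$. Then the MLE is asymptotically unbiased for every sequence of anomalies of size $\Theta(n)$ if and only if $|\cS|$ is sub-exponential.
\end{cor}

Underestimation occurs even for the family of all nonempty sets. As $\mu\downarrow0$, its MLE selects a fraction of the observations approaching $p_0\approx0.27$, the constant of Kelley's 27\% rule \cite{Kelley}; see Appendix~\ref{app:cors}. The limiting bias is therefore negative when $\alpha>p_0$ and $\mu$ is small. Theorem~2 of \cite{CDLR}, which asserts a positive bias for all $\alpha<1/2$, needs a corresponding restriction.

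\section{Relating MLE Bias to the Boundary of a Connected Anomaly}

By Corollary~\ref{cor:conj}, the containment hypothesis cannot simply be deleted for a general family. For connected subgraphs we can say exactly what happens without it.

\begin{theorem}\label{thm:connsub}
Let $G$ be connected, let $\cS=\CG$, and suppose that $|\up|$ is sub-exponential. For every $\mu>0$ we have $\limsup\Bias/n\le0$, and the MLE is asymptotically unbiased if and only if $|\CG|$ is sub-exponential. If $|\CG|$ is exponential, then $\limsup\Bias/n<0$.
\end{theorem}

For example, let $G$ be a clique with a path attached, and let $A$ be the clique. There are at most $n$ supersets, yet the size of $A$ is underestimated by $\Theta(n)$ for every $\mu$.

Our last theorem concerns overestimation. It assumes no bound on the degrees and allows $k=o(n)$. For $0<h\le\log 2$, put $c_h=I(H^{-1}(h))>0$.

\begin{theorem}\label{thm:connexp}
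For every $\eps\in(0,1]$ there is a constant $K=K(\eps)$ with the following property. Let $\cS=\CG$, $k/\log n\to\infty$ and
\[
|\partial A|\ge(1+\eps)k .
\]
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] some connected set $R$, possibly $A$ itself, has $|\partial R|\ge\max\{|R|,Kk\}$;
\item[(ii)] $|\CG|\ge e^{hn}$ and $k\le c_h^2n/K$, for a fixed $h>0$.
\end{enumerate}
Then for every $\mu>0$,
\begin{equation}\label{eq:pos}
\liminf_{n\to\infty}\frac{\Bias}{k}\ge\frac\eps2\,\tail(\mu/2)>0 .
\end{equation}
\end{theorem}

The constant $K$ does not depend on $\mu$; by Corollary~\ref{cor:conj}(c), no count of supersets gives such a conclusion for general families. Taking $R=A$ yields an absolute constant $K_0$ such that, in every graph and for every mean, an anomaly with $|\partial A|\ge K_0|A|\gg\log n$ is overestimated.

The proof has two regimes. For small $\mu$, the noise on some large set beats every set of size at most $2k$. For large $\mu$, a boundary vertex is added with probability at least about $\tail(\mu/2)$, while a vertex of $A$ is lost with probability at most about $\tail(\mu/2)$. This balance produces the threshold $|\partial A|=|A|$, which is optimal.

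\begin{prop}\label{prop:sharp}
For all $\eps\in(0,1)$ and $\alpha\in(0,1/6)$ there are connected graphs and anomalies with $|\partial A|=\lfloor(1-\eps)k\rfloor$ and $|\up|\ge2^{n/3-1}$ such that $\limsup\Bias/n<0$ for all sufficiently large $\mu$.
\end{prop}

Sparse random graphs lie on the overestimation side of the threshold.

\begin{cor}\label{cor:er}
For each fixed $d\ge6$ there are $\eps,\alpha_0>0$ and sets of graphs $\mathcal G_n$, with $P(G(n,d/n)\in\mathcal G_n)\to1$, such that \eqref{eq:pos} holds for all $G\in\mathcal G_n$, all connected anomalies with $\log n\ll k\le\alpha_0n$, and all $\mu>0$.
\end{cor}

\section{Conclusion}

The number of supersets of an anomaly constrains the size of the MLE through the inequality $V(p)\ge U(h)$ and, apart from the equality case, in no other way. Sub-exponential families have worst-case bias $(8+o(1))\mu^{-2}\log N$. For connected subgraphs, few supersets exclude overestimation, while a large boundary forces it for every mean.

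Two questions remain. We have not optimized $K$ and $\alpha_0$, and we do not claim that Corollary~\ref{cor:er} reaches the value $\alpha=0.05$ simulated in \cite{CDLR}. We have also not classified the connected anomalies with exponentially many supersets and $|\partial A|\le|A|$.

\appendix

\section{Proof of Theorem \ref{thm:sub}}

\subsection{Preliminary Lemmas}

We use the following standard facts throughout \cite{BLM}. The maximum of $N$ jointly Gaussian variables with variances at most $\sigma^2$ has variance at most $\sigma^2$. If the variables are centered, its mean is at most $\sigma\sqrt{2\log N}$. In particular, for a deterministic family $\cF$ of subsets of $[n]$,
\begin{equation}\label{eq:small}
|\cF|=e^{o(n)}\quad\Longrightarrow\quad\max_{S\in\cF}|Z_S|=o_P(n).
\end{equation}

Our first lemma is the usual pairwise comparison for maximum likelihood (compare \cite{Krishnamurthy}), expressed through the correlation $\rho(S)=|S\cap A|/\sqrt{k|S|}$.

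\begin{lem}\label{lem:pair}
For every $S\in\cS$,
\[
P(\hA=S)\le e^{-\mu^2k(1-\rho(S))/4}
\qquad\text{and}\qquad
|S\triangle A|\le k\big(\rho(S)^{-2}-1\big).
\]
\end{lem}

\begin{proof}
The variable $\Gamma(S)-\Gamma(A)$ is normal with mean $-\mu\sqrt k(1-\rho)$ and variance $2(1-\rho)$. It is nonnegative when $\hA=S$, so the first bound follows from $\tail(x)\le e^{-x^2/2}$ for $x\ge0$.

For the second, let $s=|S|$ and $a=|S\cap A|$; we may assume $a>0$. The claim $s+k-2a\le k^2s/a^2-k$ is equivalent to $2(k-a)\le(k-a)\,s(k+a)/a^2$. This holds because $s\ge a$ and $k\ge a$.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of (a)]
Put $D(S)=\mu^2k(1-\rho(S))/4$. By Lemma~\ref{lem:pair},
\[
P\big(\hA\in\cT,\ D(\hA)>x\big)\le\min\{1,Ne^{-x}\}.
\]
Integrating over $x\ge0$ gives $E[D(\hA)\mathbf 1\{\hA\in\cT\}]\le\log(eN)$. If $\rho(S)\ge1-\eta$, then
\[
|S\triangle A|\le\frac{2k(1-\rho(S))}{\rho(S)^2}\le\frac{8D(S)}{(1-\eta)^2\mu^2}.
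\]
The event $\{\hA\in\cT,\ \rho(\hA)<1-\eta\}$ has probability at most $Ne^{-\eta\mu^2k/4}$, and on it we use $|\hA\triangle A|\le n$. This proves the first inequality. Under the hypotheses of \eqref{eq:eight} its last term tends to zero for each fixed $\eta$, which gives \eqref{eq:eight}.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\eps\in(0,1)$ and let $r=\lfloor8(1-\eps)\mu^{-2}\log N\rfloor$, so that $r\to\infty$ and $r=o(n)$. A uniformly random $r$-subset of $A^c$ meets a given $r$-set in more than $\eps r/2$ points with probability at most $2^r(r/(n-k))^{\eps r/2}$. This is less than $1/N$ for large $n$. We can therefore choose, one at a time, $r$-sets $T_1,\dots,T_{N-1}\subseteq A^c$ whose pairwise intersections have size at most $\eps r/2$. Let $\cS$ consist of $A$ and the sets $A\cup T_j$.

For $i\ne j$ we have $E(Z_{T_i}-Z_{T_j})^2\ge(2-\eps)r$. The Sudakov--Fernique comparison \cite{BLM} with independent $N(0,(1-\eps/2)r)$ variables gives
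\[
E\max_jZ_{T_j}\ge(1-o(1))\sqrt{(2-\eps)r\log N}\ge(1-o(1))\sqrt{\frac{1-\eps/2}{1-\eps}}\cdot\frac{\mu r}2 .
\]
The maximum has variance at most $r$. Moreover, $\Gamma(A\cup T_j)>\Gamma(A)$ exactly when
\[
Z_{T_j}>X_A\big(\sqrt{1+r/k}-1\big)=(1+o_P(1))\,\mu r/2 .
\]
Hence $\hA\ne A$ w.h.p., and $\Bias=(1-o(1))r$. Now let $\eps\to0$ sufficiently slowly. The matching upper bound is \eqref{eq:eight}.
\end{proof}

\section{Proof of Theorem \ref{thm:range} and Corollaries \ref{cor:hered}--\ref{cor:iff}}

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:V}
The function $V$ is continuous on $[0,1]$, satisfies $V(\alpha)>\mu\sqrt\alpha$, and obeys
\begin{equation}\label{eq:Vbound}
0\le V(p)-\frac{I(p)}{\sqrt p}\le\mu\sqrt{\min\{p,\alpha\}}\qquad(0<p\le1).
\end{equation}
Moreover,
\begin{equation}\label{eq:unif}
\max_{1\le s\le n}\Big|\,n^{-1/2}\max_{S\subseteq[n],\,|S|=s}\Gamma(S)-V(s/n)\Big|=o_P(1).
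\end{equation}
\end{lem}

\begin{proof}
Let $Y=\mu\xi+\zeta$, where $\xi\sim\mathrm{Bernoulli}(\alpha)$ and $\zeta\sim N(0,1)$ are independent. Then $\int_0^pQ$ is the maximum of $E[Y\mathbf 1_F]$ over events $F$ of probability $p$. Up to null sets, the only maximizer is $\{Y>Q(p)\}$. The event $\{\xi=1\}$ has value $\mu\alpha$ and is not of this form, so $V(\alpha)>\mu\sqrt\alpha$. The corresponding maximum for $\zeta$ is $I(p)$, and $0\le E[\xi\mathbf 1_F]\le\min\{p,\alpha\}$. This gives \eqref{eq:Vbound}. Continuity at $0$ follows because $I(p)/\sqrt p\to0$.

Let $Q_n$ be the decreasing empirical quantile function of $X_1,\dots,X_n$. By the law of large numbers, the empirical law converges in probability to the law of $Y$, both weakly and in second moment. Such convergence is equivalent to $L^2$ convergence of the quantile functions \cite[Section 8]{BF}, so $\|Q_n-Q\|_2=o_P(1)$. For $p=s/n$, the difference in \eqref{eq:unif} equals $p^{-1/2}\int_0^p(Q_n-Q)$. By Cauchy--Schwarz, its absolute value is at most $\|Q_n-Q\|_2$.
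\end{proof}

We use Sampford's theorem \cite{Sampford} that the hazard rate $\lambda=\phi/\tail$ is convex on $\mathbb R$ and satisfies $0<\lambda'<1$.

\begin{lem}\label{lem:convex}
The functions $H^{-1}$ and $I\circ H^{-1}$ are increasing and convex on $[0,\log2]$.
\end{lem}

\begin{proof}
The first claim holds because $H$ is increasing and concave on $[0,1/2]$. For the second, write $q=\tail(z)$ with $z>0$. Then $I'(q)=z$ and $H'(q)=g(z)$, where $g(z)=\log\tail(-z)-\log\tail(z)$. We have $g(0)=0$ and $g''(z)=\lambda'(z)-\lambda'(-z)\ge0$, so $g(z)/z$ is nondecreasing in $z$. Hence $dI/dH=z/g(z)$ is positive and nondecreasing in $q$, and therefore in $H(q)$.
\end{proof}

\subsection{Main Lemma}

The lower bound below is a Gaussian case of the isoperimetric inequalities in \cite[Section 4]{BS}, and the idea of thresholding one coordinate at a time comes from there. We give a direct proof, which also bounds the size of the sets.

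\begin{lem}\label{lem:iso}
Let $\cF$ be a family of $j$-subsets of $[m]$ with $\log|\cF|=mH(q)$, where $q\in[0,1/2]$. Then
\[
E\max_{T\in\cF}Z_T\ge mI(q)\qquad\text{and}\qquad j\le(1-q)m .
\]
\end{lem}

\begin{proof}
We build a random $T\in\cF$ from $Z$. Once $T\cap[i-1]$ is decided, let $p_i$ be the fraction of the members of $\cF$ consistent with these decisions that contain $i$. Put $i$ in $T$ exactly when $Z_i>\tail^{-1}(p_i)$. Since $p_i$ depends only on $Z_1,\dots,Z_{i-1}$, the set $T$ is uniform on $\cF$.

Let $q_i=\min\{p_i,1-p_i\}$. The chain rule for entropy and the identity $E[Z_i\mathbf 1\{Z_i>z\}]=\phi(z)$ give
\[
\sum_iEH(q_i)=mH(q),\qquad EZ_T=\sum_iEI(q_i),\qquad j=\sum_iEp_i\le m-\sum_iEq_i .
\]
By Lemma~\ref{lem:convex} and Jensen's inequality, $\sum_iEI(q_i)\ge mI(q)$ and $\sum_iEq_i\ge mq$.
\end{proof}

For a family $\cF$ of nonempty subsets of $[n]$, put $W(\cF)=E\max_{S\in\cF}Z_S/\sqrt{|S|}$. At least $|\cF|/n$ of its members have a common size, and this size is at most $n$. So Lemma~\ref{lem:iso} yields
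\begin{equation}\label{eq:W}
|\cF|\ge e^{hn}\quad\Longrightarrow\quad E\max_{S\in\cF}\Gamma(S)\ge W(\cF)\ge(c_h-o(1))\sqrt n .
\end{equation}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of (a)]
At least $|\up|/n$ supersets have a common size $k+j$. Removing $A$ from them gives a family of $j$-subsets of $A^c$ with log-cardinality $(n-k)H(q_n)$, where $q_n\le1/2$ and $\liminf q_n\ge q$. By Lemma~\ref{lem:iso},
\[
E\,\Gamma(\hA)\ge\frac{\mu k+(n-k)I(q_n)}{\sqrt{n-(n-k)q_n}} .
\]
The right side increases with $q_n$. Also $E\,\Gamma(\hA)\ge E\,\Gamma(A)=\mu\sqrt k$. Since $\Gamma(\hA)$ has variance at most $1$, we get $\Gamma(\hA)/\sqrt n\ge U(h)-o_P(1)$. By \eqref{eq:unif}, $V(|\hA|/n)\ge U(h)-o_P(1)$. The claim follows from the continuity of $V$ on the compact interval $[0,1]$.
\end{proof}

\begin{proof}[Proof of (b)]
We have $0<p<1$, since $V(0)=0$ and $V(1)=\mu\alpha<U(h)$. Fix $a\in A$, and let $\cS=\{A\}\cup\cS_1\cup\cS_2$, where
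\[
\cS_1=\big\{[n]\setminus T:\ T\subseteq A^c,\ |T|=\lfloor q(n-k)\rfloor\big\},\qquad
\cS_2=\big\{S:\ |S|=\lfloor pn\rfloor,\ a\notin S\big\}.
\]
Then $\up=\{A\}\cup\cS_1$ has $e^{hn+o(n)}$ members.

The best member of $\cS_1$ omits the $\lfloor q(n-k)\rfloor$ smallest observations in $A^c$. By the quantile convergence used in Lemma~\ref{lem:V}, these sum to $-(n-k)I(q)+o_P(n)$. Hence the best score in $\{A\}\cup\cS_1$ is $(U(h)+o_P(1))\sqrt n$.

Excluding $a$ changes the largest sum of $\lfloor pn\rfloor$ observations by at most $2\max_i|X_i|=o_P(n)$. By \eqref{eq:unif}, the best score in $\cS_2$ is therefore $(V(p)+o_P(1))\sqrt n$. So $\hA\in\cS_2$ w.h.p.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary \ref{cor:hered}]
Assume (i). In any subfamily, apply the first inequality of Theorem~\ref{thm:sub} to the sets with $\big||S|-k\big|\ge\eps n$, if there are any. This gives $|\Bias|\le\eps n+o(n)$ for every $\eps>0$.

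If (i) fails, then along a subsequence, and for some $\eps,h>0$, one of the families $\{S\in\cS:|S|\ge k+\eps n\}$ and $\{S\in\cS:|S|\le k-\eps n\}$ has at least $e^{hn}$ members. Call it $\cF$ and take $\mu<c_h$. By \eqref{eq:W} and the variance bound, the MLE over $\cF\cup\{A\}$ lies in $\cF$ w.h.p. Thus (ii) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conj}]
If $U(h)>V^*$, the compact set $\{V\ge U(h)\}$ lies in $(\alpha,1]$, which gives (a). If $U(h)<V^*$, continuity gives a point $p<\alpha$ with $V(p)>U(h)$, which gives (b). Equality holds for at most one $h$, because $V^*>\mu\sqrt\alpha$ and the second term in \eqref{eq:U} is strictly increasing in $h$.

That term is at most $(\mu\alpha+1)/\sqrt{(1+\alpha)/2}$, which is less than $\mu\sqrt\alpha$ for large $\mu$ because $2\alpha<1+\alpha$. Then $U(h)=\mu\sqrt\alpha<V(\alpha)$ for all $h$, and Theorem~\ref{thm:range}(b) applies to every $p$ in a neighborhood of $\alpha$. For $p>\alpha/2$, all members of the resulting family have at least $\alpha n/2$ elements when $n$ is large. If any one of them is the anomaly and $\mu>3/\sqrt\alpha$, then $\max_S\Gamma(S)>2\sqrt n$ w.h.p. With no anomaly, $\max_S\Gamma(S)\le\|Z\|_2<2\sqrt n$ w.h.p. This proves (c).
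\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency is \eqref{eq:eight} with $\cT=\cS$. Conversely, suppose $|\cS|\ge e^{hn}$ along a subsequence, with $h>0$. By \eqref{eq:Vbound}, we can choose an admissible $\alpha$ so small that $V(p)<c_h/2$ for all $p\le2\alpha$. By \eqref{eq:unif} and \eqref{eq:W}, we then have $|\hA|>2\alpha n$ w.h.p.\ along the subsequence.
\end{proof}

Finally, consider the family of all nonempty sets. By \eqref{eq:unif}, $|\hA|/n$ concentrates on the maximizers of $V$. By \eqref{eq:Vbound}, $V(p)\to I(p)/\sqrt p$ uniformly as $\mu\downarrow0$. For $p=\tail(z)$, the derivative of $\log(I(p)/\sqrt p)$ in $z$ is $\lambda(z)/2-z$. This is strictly decreasing and vanishes at $z_0\approx0.612$. So the maximizers of $V$ converge to $p_0=\tail(z_0)\approx0.27$, as claimed after Corollary~\ref{cor:iff}.

\section{Proof of Theorem \ref{thm:connsub}}

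\subsection{Preliminary Lemmas}

Put $\htau=X_{\hA}/(2|\hA|)$, which is half of the estimated mean.

\begin{lem}\label{lem:tangent}
If $\htau>0$, then $X_S-X_{\hA}\le\htau\,(|S|-|\hA|)$ for every $S\in\cS$.
\end{lem}

\begin{proof}
Combine $X_S\le X_{\hA}\big(|S|/|\hA|\big)^{1/2}$ with $\sqrt x\le(1+x)/2$.
\end{proof}

The following count is a version of a known one; see Fomin and Villanger \cite{FV}.

\begin{lem}\label{lem:count}
Let $R$ be a connected set. At most $\binom{j+\beta}{j}$ connected sets $S\supseteq R$ have $|S\setminus R|=j$ and $|\partial S|\le\beta$.
\end{lem}

\begin{proof}
Start with the vertices of $R$ accepted. Repeatedly take the least undecided neighbor of the accepted set, accepting it if it lies in $S$ and rejecting it otherwise. The process ends with $S$ accepted and $\partial S$ rejected. Pad the list of decisions with rejections until it has length $j+\beta$. This word has $j$ acceptances, and it determines $S$.
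\end{proof}

\subsection{Proof of the Theorem}

Let $B=\partial A$, $b=|B|$ and $A^+=A\cup B$. Every set between $A$ and $A^+$ is connected, so $2^b\le|\up|$ and $b=o(n)$.

\medskip\noindent\textbf{Step 1: sets that avoid $A^+$.}
For each vertex $v$, fix a shortest path $P_v$ from $v$ to $A^+$. Let $S$ be connected and disjoint from $A^+$, and let $v\in S$ be nearest to $A^+$. Then $P_v\cap S=\{v\}$, so $S$ is determined by $v$ and the set $S\cup P_v\cup A^+\in\up$. There are thus only $e^{o(n)}$ such sets $S$. By Lemma~\ref{lem:pair}, $\hA$ meets $A^+$ w.h.p.

\medskip\noindent\textbf{Step 2: rerouting inside $A^+$.}
Let $S$ be connected and meet $A^+$. Since $S\cup A^+\in\up$, the outer part $O=S\setminus A^+$ ranges over a fixed sub-exponential family. The set $S_0=(S\cap A)\cup B$ has at most $b+1$ components, because either $S\subseteq A$ or every component of $S\cap A$ has a neighbor in $B$.

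Fix a spanning tree $\mathsf T$ of $G[A^+]$, independently of $S$. Starting from $S_0$, and while the current set is disconnected, take a shortest path of $\mathsf T$ that joins two different components and add its interior. By minimality, the interior avoids the current set. After at most $b$ steps we obtain a connected set
\[
S'=S_0\cup C\subseteq A^+,
\]
where $C\subseteq A\setminus S$ is a union of at most $b$ vertex-disjoint paths of $\mathsf T$.

A set of edges in a tree is determined by its odd-degree vertices. Hence $C$ is determined by the set of endpoints of its nontrivial paths and the set of its one-vertex paths. So $C$ ranges over a fixed family of at most $\big(\sum_{j\le2b}\binom nj\big)^2=e^{o(n)}$ sets.

The set $S'$ arises from $S$ by removing $O$ and adding $C$ and $B\setminus S$. Applying \eqref{eq:small} to these three sets gives, uniformly in $S$,
\begin{equation}\label{eq:reroute}
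|S'|-|S|=|C|-|O|+o(n),\qquad X_{S'}-X_S=\mu|C|+o_P(n).
\end{equation}

\medskip\noindent\textbf{Step 3: a dichotomy.}
Below, $K_1,K_2,K_3$ depend only on $\alpha$ and $\mu$. We claim that for each fixed $\delta\in(0,\alpha/2)$, w.h.p.
\begin{equation}\label{eq:dich}
|\hA|<k-\delta n\qquad\text{or}\qquad|\hA\triangle A|\le K_3\delta n .
\end{equation}
W.h.p., $\|X\|_2\le K_1\sqrt n$ and $\htau\ge\Gamma(A)/(2\sqrt n)\ge\mu\sqrt\alpha/3$. Suppose that $|\hA|\ge k-\delta n$. Then also $\htau\le\|X\|_2/(2|\hA|^{1/2})\le K_2$.

Take $S=\hA$ in Step 2 and put $\Delta=|S'|-|S|$. Since $S'\subseteq A^+$, we have $\Delta\le\delta n+b$. Lemma~\ref{lem:tangent} and \eqref{eq:reroute} give
\[
\mu|C|\le\htau\Delta+o_P(n).
\]
It follows that $|C|\le K_2\delta n/\mu+o_P(n)$ and that $\Delta\ge-o_P(n)$. The latter gives $|O|\le|C|+o_P(n)$ by \eqref{eq:reroute}. Therefore
\[
|\hA\triangle A|=2|\hA\setminus A|+k-|\hA|\le2|O|+2b+\delta n\le K_3\delta n
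\]
w.h.p., which proves \eqref{eq:dich}. Since $\delta$ is arbitrary, $\limsup\Bias/n\le0$.

\medskip\noindent\textbf{Step 4: exponential families.}
Suppose that $|\CG|$ is exponential. A set $S$ in Step 2 is determined by $S'$, $C$, $O$ and $B\setminus S$. Together with Step 1, this shows that $G[A^+]$ has exponentially many connected sets. Let $\ell$ be the largest boundary size of a connected set in the graph $G[A^+]$. By Lemma~\ref{lem:count}, this graph has at most $n^2\binom{n+\ell}{\ell}$ connected sets, so $\ell=\Omega(n)$.

Take a spanning tree of a set that attains $\ell$, attach its $\ell$ boundary vertices as leaves, and extend one vertex at a time to a spanning tree of $G[A^+]$. No extension decreases the number of leaves, so the final tree has at least $\ell-b=\Omega(n)$ leaves in $A$. W.h.p., $\Omega(n)$ of these have $X_i<-1$. Deleting them from $A^+$ leaves a connected set of size at most $k+b$ and sum at least $X_A+\Omega(n)$. Hence $\Gamma(\hA)\ge\Gamma(A)+c\sqrt n$ w.h.p., for some $c>0$ independent of $\delta$.

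On the other hand, every nonempty $S$ satisfies
\[
\Gamma(S)-\Gamma(A)\le\|X\|_2\,\Big\|\frac{\mathbf 1_S}{\sqrt{|S|}}-\frac{\mathbf 1_A}{\sqrt k}\Big\|_2\le2\|X\|_2\sqrt{\frac{|S\triangle A|}{k}} .
\]
For small $\delta$ this excludes the second alternative in \eqref{eq:dich}, so $\limsup\Bias/n\le-\delta$.

If $|\CG|$ is not sub-exponential, this argument applies along a subsequence. If it is sub-exponential, Theorem~\ref{thm:sub} gives $\Bias/n\to0$. \qed

\section{Proof of Theorem \ref{thm:connexp}, Proposition \ref{prop:sharp} and Corollary \ref{cor:er}}

In this appendix $\cS=\CG$ and $k/\log n\to\infty$. Define
\[
\beta=\max\{|\partial S|:S\in\CG,\ |S|\le3k\},\qquad M=3k+\beta,\qquad \eta=\mu^{-3},\qquad t=\frac\mu2+\frac3{\mu^2}.
\]
The number $M$ will replace $n$ in our union bounds.

\subsection{Preliminary Lemmas}

Let $N_2$ be the number of connected sets of size at most $2k$. Lemma~\ref{lem:count}, with $R$ a single vertex, gives $N_2\le2kn\binom{2k+\beta}{2k}$. Therefore
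\begin{equation}\label{eq:N2}
\log N_2\le2k\log\frac{eM}{2k}+o(k).
\end{equation}

The next lemma adds high-valued neighbors to a fixed set. A similar device is used in \cite{Wang} to bound null scores from below.

\begin{lem}\label{lem:bdry}
Every connected set $R$ satisfies $W(\CG)\ge|\partial R|\big/\sqrt{2\pi(|R|+|\partial R|)}$.
\end{lem}

\begin{proof}
The set $S=R\cup\{v\in\partial R:Z_v>0\}$ is connected, and $|S|\le|R|+|\partial R|$. The variable $Z_R$ is centered and independent of $|S|$. The variable $Z_{S\setminus R}$ is nonnegative and has mean $|\partial R|/\sqrt{2\pi}$. Now take the expectation of $Z_S/\sqrt{|S|}$.
\end{proof}

\subsection{Main Lemmas}

\begin{lem}\label{lem:local}
There is an absolute constant $\mu_1\ge4$ such that, if $\mu\ge\mu_1$ and $M\le120\mu^2k$, then w.h.p.\ either $|\hA|>2k$ or the following event holds:
\[
\mathcal E=\big\{\,|\hA\triangle A|\le\eta k\ \text{ and }\ \mu-t\le\htau\le t\,\big\}.
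\]
\end{lem}

\begin{proof}
We consider only connected sets $S$ with $|S|\le2k$, and we take $\mu_1$ large enough for each of the three limits below. By Lemma~\ref{lem:pair} and \eqref{eq:N2}, the probability that $\hA$ is such a set and is disjoint from $A$ is at most
\[
\exp\big(2k\log(60e\mu^2)-\mu^2k/4+o(k)\big)\to0 .
\]

If $S$ meets $A$, then $S\cup A$ is connected and has size at most $3k$. By Lemma~\ref{lem:count}, the number of such $S$ with $|S\triangle A|=r$ is at most
\[
\sum_j\binom{2k+\beta}{j}\binom{k}{r-j}=\binom Mr .
\]
Here $r\le3k$, so Lemma~\ref{lem:pair} and concavity give $1-\rho(S)\ge1-(1+r/k)^{-1/2}\ge r/(6k)$. The probability that $\hA$ is such a set with $r>\eta k$ is therefore at most
\[
\sum_{r>\eta k}\Big(\frac{eM}r\Big)^re^{-\mu^2r/24}\le\sum_{r>\eta k}\big(120e\mu^5e^{-\mu^2/24}\big)^r\to0 .
\]

At most $\sum_{r\le\eta k}\binom Mr\le(120e\mu^5)^{\eta k}$ sets remain. For each of them, $Z_S-Z_A$ has variance at most $\eta k$. The probability that one of them has $|Z_S-Z_A|>\mu\eta k$ is thus at most
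\[
2\big(120e\mu^5e^{-\mu^2/2}\big)^{\eta k}\to0 .
\]
Also $|Z_A|\le\mu\eta k$ w.h.p. So w.h.p.\ all the remaining sets satisfy
\[
\big|X_S-\mu|S|\big|=\big|Z_S-\mu|S\setminus A|\big|\le3\mu\eta k .
\]
They have $|S|\ge k/2$, and hence $\big|X_S/(2|S|)-\mu/2\big|\le3\mu\eta=3\mu^{-2}$.
\end{proof}

The main difficulty is to bound the probability of losing a vertex of $A$ with the correct leading constant, although a single low observation may cut off many vertices. We do this by averaging over the root of a spanning tree.

\begin{lem}\label{lem:balance}
For every $\eps\in(0,1]$ there is $\mu_2(\eps)\ge\mu_1$ such that \eqref{eq:pos} holds whenever $\mu\ge\mu_2(\eps)$, $M\le120\mu^2k$ and $|\partial A|\ge(1+\eps)k$.
\end{lem}

\begin{proof}
Fix a spanning tree $\mathsf T$ of $G[A]$. Call a pair $(x,y)\in A^2$ \emph{bad} if the path of $\mathsf T$ from $x$ to $y$ has a nonempty initial segment $J$ with $X_J\le t|J|$. Put
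\[
Y_x=\frac{\#\{y\in A:(x,y)\text{ is bad}\}}{(1-\eta)k},\qquad
\sigma=\frac1{1-\eta}\sum_{j\ge1}\tail\big(\sqrt j\,(\mu-t)\big).
\]
Each $Y_x$ depends only on the observations in $A$. A path has at most one initial segment of each length, so $EY_x\le\sigma$.

Suppose that $\mathcal E$ holds and $x\in A\setminus\hA$. For $y\in A\cap\hA$, let $J$ be the part of the path from $x$ to $y$ that precedes its first vertex in $\hA$. The set $\hA\cup J$ is connected, so Lemma~\ref{lem:tangent} gives $X_J\le\htau|J|\le t|J|$. Thus $(x,y)$ is bad. There are at least $(1-\eta)k$ such $y$, so
\begin{equation}\label{eq:lost}
\mathbf 1\{x\notin\hA\}\le Y_x\qquad\text{on }\mathcal E,\text{ for all }x\in A .
\end{equation}

Fix $B\subseteq\partial A$ of size $\lceil(1+\eps)k\rceil\le2k$, and fix a neighbor $x(v)\in A$ of each $v\in B$. On $\mathcal E$, if $x(v)\in\hA$ and $X_v>t$, then $v\in\hA$ by Lemma~\ref{lem:tangent}. Together with \eqref{eq:lost}, this shows that on $\mathcal E$,
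\[
|\hA|-k\ \ge\ F:=\sum_{v\in B}\mathbf 1\{X_v>t\}\,(1-Y_{x(v)})-\sum_{x\in A}Y_x .
\]

We always have $F\le\#\{v\in B:X_v>t\}\le2k$. This count is at most $k$ w.h.p., because $\tail(t)<1/2$. In that case $|\hA|>2k$ also implies $|\hA|-k\ge F$. So by Lemma~\ref{lem:local}, the quantity $|\hA|-k-F$ is nonnegative w.h.p., and it is always at least $-3k$. Since $X_v$ is independent of $Y_{x(v)}$, and $\sigma<1$ for large $\mu$, we conclude that
\[
\Bias\ge EF-o(k)\ge k\big[(1+\eps)\tail(t)(1-\sigma)-\sigma\big]-o(k).
\]

The bracket depends only on $\mu$ and $\eps$. As $\mu\to\infty$, the estimate $\tail(x)\sim\phi(x)/x$ gives
\begin{equation}\label{eq:tails}
\tail(t)\sim\tail(\mu-t)\sim\tail(\mu/2).
\end{equation}
The terms with $j\ge2$ in $\sigma$ sum to $O(e^{-\mu^2/4})=o(\tail(\mu/2))$, so also $\sigma\sim\tail(\mu/2)$. The bracket is therefore asymptotic to $\eps\tail(\mu/2)$, and it is at least half of this once $\mu\ge\mu_2(\eps)$.
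\end{proof}

\subsection{Proof of the Theorem}

Write $W=W(\CG)$ and $w=W/\sqrt k$. Under (i), Lemma~\ref{lem:bdry} gives $w^2\ge K/(4\pi)$. Under (ii), the same bound follows from \eqref{eq:W} for large $n$. Choose $K$ so large that every $w\ge\sqrt{K/(4\pi)}$ satisfies
\begin{equation}\label{eq:K}
w\ge2\mu_2(\eps)\qquad\text{and}\qquad2\sqrt{\log(15ew^2)}\le w/4 .
\end{equation}
We have $\beta\ge|\partial A|\ge k$. Applying Lemma~\ref{lem:bdry} to a set that attains $\beta$ gives $W\ge\sqrt{\beta/(8\pi)}$. Hence
\begin{equation}\label{eq:M}
M\le(3+8\pi w^2)k\le30w^2k .
\end{equation}
Now fix $\mu>0$. Since $w$ depends on $n$, we split the sequence into two subsequences and treat each separately.

\medskip\noindent\textbf{Case 1: $\mu\le w/2$.}
Every $S$ has $E\,\Gamma(S)\le\mu\sqrt k$. By \eqref{eq:N2}, \eqref{eq:K} and \eqref{eq:M},
\[
E\max_{S\in\CG,\ |S|\le2k}\Gamma(S)\le\mu\sqrt k+\sqrt{2\log N_2}\le\big(\tfrac34+o(1)\big)W .
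\]
In contrast, $E\max_{S\in\CG}\Gamma(S)\ge W$. Both maxima have variance at most $1$, and $W\to\infty$. Thus $|\hA|>2k$ w.h.p., so $\Bias\ge(1-o(1))k$, which implies \eqref{eq:pos}.

\medskip\noindent\textbf{Case 2: $\mu>w/2$.}
Then $\mu\ge\mu_2(\eps)$ by \eqref{eq:K} and $M\le120\mu^2k$ by \eqref{eq:M}. Lemma~\ref{lem:balance} gives \eqref{eq:pos}. \qed

\subsection{Proofs of the Proposition and the Corollary}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $A\cup B$ be a clique, where $B$ is disjoint from $A$ and $|B|=\lfloor(1-\eps)k\rfloor$. Join one vertex $v_0\in B$, through a path with $\lfloor n/3\rfloor$ new vertices, to one vertex of a second clique formed by all the remaining vertices. The second clique has at least $n/3$ vertices, so $|\up|\ge2^{n/3-1}$. Also $\partial A=B$.

Take $\mu$ large in terms of $\alpha$ and $\eps$. Then $M\le4n\le120\mu^2k$. Sets with $|S|>2k$ have $\rho(S)<2^{-1/2}$, so Lemma~\ref{lem:pair} and a union bound over $2^n$ sets give $|\hA|\le2k$ w.h.p. By Lemma~\ref{lem:local}, $\mathcal E$ holds w.h.p.

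On $\mathcal E$, the set $\hA$ consists of part of $A\cup B$ and a possibly empty initial segment $J$ of the path. Deleting $J$ preserves connectivity, so Lemma~\ref{lem:tangent} gives $Z_J\ge\htau|J|\ge|J|$. By \eqref{eq:small}, $|J|=o_P(n)$. Deleting a vertex $v\ne v_0$ of $\hA\cap(A\cup B)$ also preserves connectivity, so every such vertex has $X_v\ge\htau\ge\mu-t$. Counting the vertices of $A\cup B$ above this level gives
\[
\limsup\frac{\Bias}k\le(1-\eps)\tail(\mu-t)-\tail(t).
\]
By \eqref{eq:tails}, this is negative for large $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:er}]
For $d\ge6$ we have $d^2e^{2-d}<1$. By continuity, there are $x=1+\eps\in(1,2]$ and $d'\in(x,d)$ such that
\[
\theta:=ed\,e^{-d'}(ed'/x)^x<1 .
\]
Choose $\alpha_1>0$ so that $(n-s)\big(1-(1-d/n)^s\big)\ge d's$ for all $s\le\alpha_1n$.

By Cayley's formula, a given set of size $s\le\alpha_1n$ is connected with probability at most $s^{s-2}(d/n)^{s-1}$. Its boundary size is independent of this event and is binomial with mean at least $d's$. By the Chernoff bound, the boundary has size at most $xs$ with probability at most $e^{-d's}(ed'/x)^{xs}$. Since $\binom ns\le(en/s)^s$, the expected number of connected $s$-sets with such a boundary is at most $n\theta^s$.

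Hence, for a constant $L=L(d)$, w.h.p.\ every connected $S$ with $L\log n\le|S|\le\alpha_1n$ has $|\partial S|\ge(1+\eps)|S|$. Let $\mathcal G_n$ be the set of graphs with this property, and put $\alpha_0=\alpha_1/(2K(\eps))$. In such a graph $|\partial A|\ge(1+\eps)k$. Adding one neighbor at a time extends $A$ to a connected set $R$ of size $\lfloor\alpha_1n\rfloor$, and $|\partial R|\ge|R|\ge Kk$. So Theorem~\ref{thm:connexp} applies under hypothesis (i).
\end{proof}

\end{document}
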